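# Sharp probability of unimodality for linear mixed model

Claude

*Autonomous unpublished manuscript*

## Abstract

Software for genetic association studies fits the linear mixed model (LMM) by local optimization, which is reliable when the likelihood is unimodal. Guan and Levy (2024) argued that the likelihood is asymptotically unimodal and conjectured the same for the restricted (REML) likelihood. We determine the worst-case probability that unimodality fails. For every kinship matrix and every set of covariates, the REML likelihood is unimodal on the whole parameter space except with probability at most $(1+o(1))/\sqrt{2\pi N}$, where $N$ is twice the Fisher information for the log variance ratio. Both the rate and the constant are optimal, as shown by sibships together with one pair of identical twins. For a given design, we give a spectral criterion that bounds the failure probability from above and below; for well-conditioned kinship matrices the probability is exponentially small. The unrestricted likelihood obeys the same sharp bound under a condition on the covariates. Without such a condition it can fail to be unimodal with probability tending to one, and we locate the threshold in a standard family of designs.

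## 1 Introduction

Exact methods for mixed model association, such as EMMA (Kang et al., 2008) and GEMMA (Zhou and Stephens, 2012), maximize a profile likelihood over a single variance ratio $\eta$. Guan and Levy (2024) introduced a fast ascent method, IDUL†, and supported it with a theorem (their Theorem 3): at a stationary point the second derivative of the log-likelihood equals $\frac{n}{2\eta^2}[-V+\epsilon_n]$, with $V>0$ and $\epsilon_n$ vanishing. They concluded that the likelihood is asymptotically unimodal, and left the REML version as a conjecture. Their proof treats the standardized residuals at a stationary point as independent normal variables of equal variance. This is reasonable near the true $\eta$, but says nothing about distant stationary points.

Two lines of earlier work bear on the question. One studies the likelihood for fixed data. Gross et al. (2012) and Grządziel (2016) studied the algebraic degree of the likelihood equations, and Gross et al. (2012) and Henn and Hodges (2014) gave examples with several modes. Demidenko and Massam (1999) characterized when a maximum exists; see also Grządziel and Michalski (2014).

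The other line is probabilistic. Bonnet et al. (2015), Jiang et al. (2016), and Hu and Li (2022) proved consistency of a maximizer or of a suitable root for random genotype matrices. Dicker and Erdogdu (2017) proved finite-sample concentration of the global maximizer, with constants depending on the extreme eigenvalues. For linear covariance models with independent replicates, Zwiernik et al. (2017) showed that the truth and the maximizer lie in a region of concavity with high probability. These results do not bound the probability of a second mode on the whole parameter space. In a different model, two normal samples with a common mean, Eaton and Freedman (2000) showed that this probability decays geometrically.

Here we bound that probability for the LMM, with no assumption on the spectrum and with the best possible leading constant.

## 2 Results

### 2.1 The model and the rotation

Let
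$$\mathbf y\sim \mathrm{MVN}_n\big(\mathbf{Xb},\ \tau^{-1}(\eta_0\mathbf G+\mathbf I_n)\big),\qquad \eta_0\ge0,$$
where $\mathbf G$ has eigenvalues $0\le d_1\le\dots\le d_n$ and $\mathbf X$ has full column rank $c$. Put $m=n-c$. Let the columns of $\mathbf U$ be an orthonormal basis of the orthogonal complement of the columns of $\mathbf X$, chosen so that $\mathbf U^t\mathbf{GU}$ is diagonal with entries $\lambda_1\le\dots\le\lambda_m$. We assume the $\lambda_i$ are not all equal, since otherwise the REML likelihood is constant. Define the weights
$$u_j=\frac{1+\eta_0d_j}{1+\eta d_j},\qquad w_i=\frac{1+\eta_0\lambda_i}{1+\eta\lambda_i}.$$
The standardized coordinates $z_i$ of $\mathbf U^t\mathbf y$ are independent standard normal. By the usual spectral representation (Harville, 1974; Crainiceanu and Ruppert, 2004; Kang et al., 2008), the profile log-likelihoods are, up to terms free of $\eta$,
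$$f_{ml}=\frac12\sum_{j=1}^n\log u_j-\frac n2\log\sum_{i=1}^m z_i^2w_i,\qquad f_{re}=\frac12\sum_{i=1}^m\log w_i-\frac m2\log\sum_{i=1}^m z_i^2w_i.\tag{1}$$
Thus REML is the special case of ML obtained by replacing $(n,c,(d_j))$ with $(m,0,(\lambda_i))$. We write $f$ for either function, and **for REML this replacement is made in every definition below**.

We call $f$ *unimodal* on an interval if $f''<0$ at every zero of $f'$ in that interval. Then $f$ is either strictly monotone or has exactly one stationary point, which is its maximum on the interval. The interval is $[0,\infty)$ unless another is named.

### 2.2 Unimodal for every kinship matrix

Let $V(\eta)$ be the variance, with divisor $m$, of the numbers $1/(1+\eta\lambda_i)$. This is the $V$ in the REML conjecture of Guan and Levy. Put $N=mV(\eta_0)$, which is twice the REML Fisher information for $\log\eta$ when $\tau$ is unknown. Our main result (Theorem 5) implies
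$$\Pr(f_{re}\text{ is not unimodal})\le\frac{1+CN^{-1/13}}{\sqrt{2\pi N}},\tag{2}$$
where $C$ is an absolute constant. The kinship matrix may be singular or have arbitrarily large eigenvalues, and the number of covariates is unrestricted.

The theorem in fact uses a larger quantity than $N$. With $a(d)=d/(1+\eta_0d)$, let $\bar a$ be the mean of the $a(\lambda_i)$ and define the *effective rank*
$$R=\frac1{L^2}\sum_{i=1}^m\big(a(\lambda_i)-\bar a\big)^2,\qquad L=a(d_n)-a(d_1).$$
Then $N=(\eta_0L)^2R\le R$. Unlike $N$, the effective rank remains informative for a phenotype with no heritability.

### 2.3 One pair of twins attains the bound

Take unrelated sibships of size $s\ge2$, one pair of identical twins, and an intercept. The additive relationship matrix has eigenvalues $1/2$ and $(s+1)/2$ from the sibships, and $0$ and $2$ from the twins. For both ML and REML, as $n\to\infty$,
$$\Pr(f\text{ is not unimodal})\sim\frac{(s+1)\eta_0+2s}{2\sqrt{2\pi(s-1)n}}.\tag{3}$$
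For sib pairs with $\eta_0=1$ and $n=5000$, the right side is about 2%. The second mode appears when the twins happen to have nearly equal phenotypes. As $s$ grows, (3) matches (2), constant included (Corollary 9).

### 2.4 Failure probability for a given design

Many designs do far better than the worst case. Measure the distance from $\eta$ to $\eta_0$ by $\kappa(\eta)=\max_ju_j/\min_ju_j$, and call $\eta$ *far* if $\kappa(\eta)\ge2$. Discard the $k$ largest $w_i$, let $\mu$ and $\varsigma^2$ be the mean and variance (divisor $m-k$) of the rest, and put
$$\rho_k(\eta)=\frac{\mu(\bar u-\mu)}{\varsigma^2},\qquad \bar u=\frac1n\sum_ju_j.$$
The inequality $\rho_k>1$ says that $f'$ points away from $\eta_0$ when the $k$ discarded $z_i^2$ are set to $0$ and the others to $1$.

Theorem 6 shows that the value of $k$ at which $\rho_k$ crosses $1$ governs the failure probability. If $\rho_k$ is bounded away from $1$ from below at all far points, the probability is exponentially small in $k$. If $\rho_k$ exceeds $1$ by a fixed margin at some far point, it is at least of order $n^{-O(k)}$. When $\mathbf G$ has bounded condition number and $c/R$ is small, the probability is exponentially small in $R$ (Corollary 7).

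### 2.5 ML vs REML

The effect of the covariates on ML is measured by
$$\Gamma=\sup_{\eta\ge0}\frac{\Delta(\eta)}{w_{\rm med}(\eta)},\qquad \Delta=\sum_ju_j-\sum_iw_i,$$
where $w_{\rm med}$ is the $\lceil m/2\rceil$-th largest $w_i$. For REML, $\Gamma=0$. For ML, the sharp bound $(1+o(1))/\sqrt{2\pi R}$ holds whenever $R\to\infty$ and $\Gamma=o(R)$.

Some condition is necessary. Consider a centered relatedness matrix made positive definite by a ridge $g/n$, with an intercept in the model and the other eigenvalues bounded above and below. Proposition 8 gives an explicit threshold for $g$. Above it, $f_{ml}$ is unimodal with probability tending to one. Below it, $f_{ml}$ fails to be unimodal with probability tending to one, although $V(\eta_0)$ stays bounded away from zero for $\eta_0>0$. Hence the unconditional unimodality claim of Guan and Levy is false for ML, while its REML counterpart holds whenever $N\to\infty$. At $g=0$ the ML likelihood is known to be unbounded (Demidenko and Massam, 1999).

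## 3 Discussion

When $f$ is unimodal, any algorithm that converges to a stationary point has found the global maximum. Our bounds therefore give a probability to the asymptotic exactness of methods such as IDUL†. Exponential bounds matter for multiomics studies because they survive a union bound. By Corollary 7, if $d_n/d_1\le K$ and $cK/R$ is small, then $J$ correctly specified fits are simultaneously unimodal with high probability once $R$ is large compared with $K\log J$. Equation (3) shows that no such guarantee is available for every kinship matrix.

The additional modes in our examples lie at very large $\eta$. Corollary 7 shows that extra modes are remote in general: for any $\mathbf G$ and fixed $c$, they are unlikely in $[\eta_0/K,K\eta_0]$ as long as $K=o(R)$.

The analysis assumes normal phenotypes and a single kinship matrix. The secondary constants and the exponent $1/13$ are not optimized, and the two exponents in Theorem 6 differ by a factor of order $\log n$.

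## 4 Methods

Throughout, $C$ and $\alpha$ denote positive absolute constants, respectively large and small, whose values may change between occurrences. All proofs are in the Appendices.

### 4.1 Likelihood and the first derivative

Let $a^\circ=(a(d_1)+a(d_n))/2$, and define
$$x_i=\frac{2(a^\circ-a(\lambda_i))}{L},\qquad \tilde x_j=\frac{2(a^\circ-a(d_j))}{L},\qquad t=\frac{(\eta-\eta_0)L/2}{1+(\eta-\eta_0)a^\circ}.$$
Then $1\ge x_1\ge\dots\ge x_m\ge-1$ and $\sum_i(x_i-\bar x)^2=4R\le m$.

**Proposition 1.** *The map $\eta\mapsto t$ has positive derivative, $|t|<1$, and $\kappa=(1+|t|)/(1-|t|)$. After multiplying all weights by a common positive factor, $w_i=1/(1-tx_i)$ and $u_j=1/(1-t\tilde x_j)$. With this normalization,*
$$\frac{df}{dt}=-\frac{n}{2t}\,\frac{F}{\sum_iz_i^2w_i},\qquad F=\sum_iz_i^2w_i(w_i-\bar u).\tag{4}$$
*Moreover $0\le\Delta\le c\max_ju_j$, and for continuously differentiable $\psi$,*
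$$\Big|\sum_j\psi(\tilde x_j)-\sum_i\psi(x_i)\Big|\le c\Big(|\psi(-1)|+\int_{-1}^1|\psi'|\Big).\tag{5}$$

The rescaling changes none of $f,\kappa,\rho_k,\Gamma$, and unimodality is the same in $t$ and in $\eta$. Far points are those with $|t|\ge1/3$, and $F>0$ means that $f'$ points toward $\eta_0$. Changing the signs of $t$, $x_i$ and $\tilde x_j$ preserves the weights. Statements for $t>0$ therefore transfer to $t<0$ after reversing the indices.

### 4.2 Centered weights in an analytical form

Fix an integer $0\le k\le R/8$ and let $B=\{k+1,\dots,m\}$. Let $\mu$ be the mean of $w_i$ over $B$, and put
$$v_i=\frac{w_i}\mu-1,\qquad e=\frac{\bar u}\mu-1,\qquad A=\sum_{i\in B}v_i^2,\qquad T=\sum_{i\le k}v_i,\qquad Y=v_{k+1}.$$
For $t>0$ the $v_i$ are nonincreasing in $i$, exceed $-1$, and sum to zero over $B$. Also
$$\frac F{\mu^2}=\sum_{i=1}^mz_i^2(1+v_i)(v_i-e),\qquad \rho_k=\frac{(m-k)e}{A}.\tag{6}$$
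Write $\mathbf v=(v_i)_{i\in B}$, $S_k=\sum_B(x_i-\bar x_B)^2$, and $\beta_k=S_k^{-1}\sum_Bx_i(x_i-\bar x_B)^2$.

**Lemma 2.** *There are $\nu_l\in[-1,1]$ and $p_l\ge0$ with $\sum_lp_l=S_k$ such that, for complex $|t|<1$,*
$$A(t)=\sum_l\frac{p_lt^2}{(1-t\nu_l)^2},\qquad \|\mathbf v(t)\|\le\frac{|t|\sqrt{S_k}}{1-|t|}.\tag{7}$$
*For $0\le t'\le t<1$,*
$$\|\mathbf v(t)-\mathbf v(t')\|^2\le A(t)-A(t').\tag{8}$$
*For $1/3\le t<1$,*
$$A\ge\frac R8,\qquad \frac1{\sqrt A}\le\frac{1/t-\beta_0+Ck/R}{2\sqrt R},\qquad Y\ge\frac A{m-k},\qquad ne\le T+\frac\Delta\mu.\tag{9}$$

### 4.3 Uniform control of the noise

Inequality (8) bounds the increments of $\mathbf v$ by those of a Brownian motion at time $A$, however many scales the spectrum contains. Increment bounds of this kind are familiar from ordered smoothers (Kneip, 1994; Cao and Golubev, 2006), and chaining was applied to LMM quadratic forms by Dicker and Erdogdu (2017).

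**Lemma 3.** *Let $2\le k\le R/8$ and $0<\epsilon\le1$. With probability at least $1-Ce^{-\alpha\epsilon^2k}$, we have $k/2\le\sum_{i=2}^kz_i^2\le2k$ and, for all $1/3\le t<1$,*
$$\sum_Bz_i^2v_i(1+v_i)\ge(1-4\epsilon)A-\epsilon kY(1+Y),\tag{10}$$
$$\sum_Bz_i^2(1+v_i)\le(1+\epsilon)(m-k)+\epsilon k(1+Y).\tag{11}$$

### 4.4 Curvature at the optimum

The next result is a finite-sample form of the curvature formula of Guan and Levy, for both ML and REML. Its error is relative, so $V$ may tend to zero.

**Proposition 4.** *Let $r\ge1$, $r+c\le\alpha R$, and $\omega=\sqrt{r/R}+c/R$. With probability at least $1-Ce^{-r}$, $f$ is unimodal on $\{\kappa\le2\}$, and any stationary point $\hat\eta>0$ in this interval satisfies*
$$f''(\hat\eta)=-\frac{mV(\hat\eta)}{2\hat\eta^2}(1+\epsilon_n),\qquad|\epsilon_n|\le C\omega.$$
*If $r+c\le\alpha N$, such a point exists on the same event. For ML, $mV$ may be replaced by $n$ times the variance of the $1/(1+\hat\eta d_j)$.*

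### 4.5 The sharp bound

**Theorem 5.** *If $\Gamma\le\alpha R$, which always holds for REML, then*
$$\Pr(f\text{ is not unimodal})\le\frac1{\sqrt{2\pi R}}\Big\{1+C\Big(R^{-1/13}+\frac\Gamma R\Big)\Big\}.$$

### 4.6 Bounds for a given design

**Theorem 6.** *Let $I\subseteq[0,\infty)$ be an interval containing $\eta_0$, let $0<\delta\le1$, and let $k\ge0$ be an integer with $1+c+k\le\alpha R$.*

*(a) If $\rho_k\le1-\delta$ at every far point of $I$, then $\Pr(f\text{ is not unimodal on }I)\le Ce^{-\alpha\delta^2k}$.*

*(b) If $\rho_k\ge1+\delta$ at some far point of $I$, then $\Pr(f\text{ is not unimodal on }I)\ge\frac1{120}\big(\frac{\sqrt\delta}{4n^2}\big)^k$.*

**Corollary 7.** *If $K\ge2$ and $cK\le\alpha R$, then $f$ is unimodal on $\{\kappa\le K\}$ with probability at least $1-Ce^{-\alpha R/K}$. This interval contains $[\eta_0/K,K\eta_0]$, and equals $[0,\infty)$ if $d_n\le Kd_1$.*

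### 4.7 Exact asymptotics and optimality

**Proposition 8.** *Fix $\eta_0$, $c$, $p\ge1$ and $\Lambda>1$, and let $n\to\infty$. Suppose $d_j\in[1/\Lambda,\Lambda]$ for $j>p$. Let $\theta$ and $\sigma^2$ be the mean and variance of the numbers $\eta_0+1/d_j$, $j>p$, and suppose $\liminf\sigma>0$.*

*(a) If $d_1=\dots=d_p=0$ and the null space of $\mathbf G$ is orthogonal to the columns of $\mathbf X$, then for both ML and REML*
$$\Pr(f\text{ is not unimodal})\sim\Pr\Big(\chi_p^2\le\frac{p^2\theta^2}{4n\sigma^2}\Big).$$

*(b) Suppose $p=1$, $d_1=g/n$ with $g>0$ fixed, and the eigenvector of $d_1$ lies in the column space of $\mathbf X$. The probability that $f_{ml}$ is unimodal tends to $1$ if $\liminf g\sigma^2/\theta>1$, and to $0$ if $\limsup g\sigma^2/\theta<1$. The convergence is exponentially fast.*

**Corollary 9.** *Equation (3) holds. For each fixed $\eta_0>0$,*
$$\lim_{r\to\infty}\sqrt{2\pi r}\ \sup_{(n,\mathbf X,\mathbf G):\,N\ge r}\Pr(f_{re}\text{ is not unimodal})=1,$$
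*and the same is true with $R$ in place of $N$.*

## 5 Appendices

### 5.1 Proof of Proposition 1

*Proof.* For $d,\eta\ge0$ we have $1+(\eta-\eta_0)a(d)=(1+\eta d)/(1+\eta_0d)>0$. Averaging over $d=d_1,d_n$ gives $D:=1+(\eta-\eta_0)a^\circ>0$. Direct substitution gives
$$1/u_j=D(1-t\tilde x_j),\qquad 1/w_i=D(1-tx_i),\qquad dt/d\eta=L/(2D^2).$$
Since $\tilde x_1=1$ and $\tilde x_n=-1$, the claims about $|t|$ and $\kappa$ follow.

The common factor $D$ cancels in (1). For the normalized weights, $d\log w_i/dt=x_iw_i=(w_i-1)/t$, and likewise for $u_j$. Hence
$$\frac{df}{dt}=\frac n{2t}\Big(\bar u-\frac{\sum z_i^2w_i^2}{\sum z_i^2w_i}\Big),$$
which is (4).

By Cauchy interlacing, $d_i\le\lambda_i\le d_{i+c}$. Therefore $h(s)=\#\{j:\tilde x_j>s\}-\#\{i:x_i>s\}$ lies in $[0,c]$. The difference in (5) equals $c\psi(-1)+\int_{-1}^1h\psi'$, which proves (5). For monotone $\psi$ this difference lies between $c\psi(-1)$ and $c\psi(1)$. Taking $\psi(x)=1/(1-tx)$ bounds $\Delta$. □

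### 5.2 Proof of Lemma 2

*Proof.* For complex $|t|<1$ we have $\mathrm{Re}\,w_i>1/2$, so $|\mu|>1/2$ and $\mathbf v$ is holomorphic. Let $\Pi$ be the centering projection on the coordinates in $B$, let $\mathbf x=(x_i)_{i\in B}$, and put $\mathbf M=\Pi\,\mathrm{diag}(\mathbf x)\,\Pi$. Then $\mathbf M$ is symmetric with norm at most $1$. Applying $\Pi$ to the identities $(1-tx_i)(1+v_i)=1/\mu$, and using $\Pi\mathbf v=\mathbf v$, gives
$$\mathbf v=t(\mathbf I-t\mathbf M)^{-1}\Pi\mathbf x.$$
Let $\nu_l$ be the eigenvalues of $\mathbf M$, and let $p_l$ be the squared coordinates of $\Pi\mathbf x$ in an orthonormal eigenbasis. This gives (7), together with $\sum_lp_l\nu_l=S_k\beta_k$.

Each function $t/(1-t\nu_l)$ is nonnegative and increasing on $[0,1)$. Since $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$, (8) follows.

For $1/3\le t<1$, the function $\nu\mapsto(1/t-\nu)^{-2}$ is convex on $[-1,1]$. Jensen's inequality gives
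$$A\ge\frac{S_k}{(1/t-\beta_k)^2}\ge\frac{S_k}{16}.$$
We have $4R=S_0\le\sum_{i=1}^m(x_i-\bar x_B)^2\le S_k+4k$ and $S_k\le S_0$. Also $|\bar x_B-\bar x|\le2k/m$, so $|S_k\beta_k-S_0\beta_0|\le12k$ and $|\beta_k-\beta_0|\le Ck/R$. These facts prove the first two inequalities in (9).

The third follows from $A=\sum_Bv_i(1+v_i)\le Y\sum_B(1+v_i)=Y(m-k)$. The fourth follows from $n(1+e)=m+T+\Delta/\mu$. □

### 5.3 Proof of Lemma 3

*Proof.* We may assume $\epsilon^2k$ is large, since otherwise the probability bound is vacuous. Put $\xi_i=z_i^2-1$. The standard bound
$$\mathbb E\exp(h\xi_i)\le\exp(2h^2),\qquad|h|\le1/4,\tag{12}$$
gives Bernstein's inequality
$$\Pr\Big(\Big|\sum_i g_i\xi_i\Big|>C\big(\|\mathbf g\|\sqrt r+\|\mathbf g\|_\infty r\big)\Big)\le2e^{-r}.\tag{13}$$
This proves the assertion about $\sum_{i=2}^kz_i^2$.

*Monotone coefficients.* Let $Z_j$ be the sum of the first $j$ of the $\xi_i$, $i\in B$, counted from either end of $B$. With $h=\epsilon/4$, (12) shows that $\exp\{h(\pm Z_j-\epsilon j)\}$ is a supermartingale. By the maximal inequality, except with probability $4e^{-\epsilon^2k/4}$, we have $|Z_j|\le\epsilon(j+k)$ for all $j$ and both ends. Summation by parts then gives, for every nonnegative monotone sequence $(g_i)_{i\in B}$,
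$$\Big|\sum_Bg_i\xi_i\Big|\le\epsilon\Big(\sum_Bg_i+k\max_Bg_i\Big).\tag{14}$$
Taking $g_i=1+v_i$ proves (11).

*The linear term.* We claim that, except with probability $Ce^{-\alpha\epsilon^2R}$,
$$\Big|\sum_B\xi_i\min(v_i,1)\Big|\le\epsilon A\qquad\text{for all }1/3\le t<1.\tag{15}$$
By (7), $A$ is continuous and strictly increasing on $[0,1)$. Write $\mathbf g(s)=(\min(v_i,1))_{i\in B}$ as a function of $s=A(t)$, extended by its limit if $A$ is bounded. Then $\mathbf g(0)=0$ and $\|\mathbf g\|_\infty\le1$, and (8) gives $\|\mathbf g(s)-\mathbf g(s')\|^2\le|s-s'|$.

Fix $b>0$ and an integer $j_0\ge1$. Apply (13) with $r=2j_0$ at the $2^{j_0}$ nonzero points of the grid of mesh $b2^{-j_0}$ in $[0,b]$. For each $j>j_0$, apply it with $r=2j$ to the $2^j$ increments of $\mathbf g$ on the grid of mesh $b2^{-j}$. Both norms of such an increment are at most $\sqrt b\,2^{-j/2}$. The total failure probability is at most $\sum_{j\ge j_0}2^{j+1}e^{-2j}\le Ce^{-j_0}$. Outside that event, dyadic expansion and continuity give
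$$\sup_{s\le b}\Big|\sum_B\xi_ig_i(s)\Big|\le C\big(\sqrt{bj_0}+j_0\big)+C\sqrt b\sum_{j\ge1}j2^{-j/2}\le C\big(\sqrt{bj_0}+j_0\big).$$
With $j_0=\lfloor\alpha\epsilon^2b\rfloor$ this is at most $\epsilon b/2$, which gives (15) whenever $A\in[b/2,b]$. Since $A\ge R/8$, a union bound over $b=2^lR/8$, $l\ge1$, proves the claim.

*Conclusion.* Decompose
$$v(1+v)=v_+^2+v_-^2+(v-1)_++\min(v,1).$$
The first three terms give nonnegative monotone sequences on $B$, with maxima at most $Y^2$, $1$ and $Y$. Also $(v-1)_+\le v^2$. By (14) and (15),
$$\sum_B\xi_iv_i(1+v_i)\ge-\epsilon\big(3A+k+kY(1+Y)\big).$$
Since $k\le A$ and $\sum_Bv_i(1+v_i)=A$, (10) follows. □

### 5.4 Proof of Proposition 4

*Proof.* Use Section 4.2 with $k=0$, and put
$$\Phi(t)=\frac F{t\mu^2}=\sum_iz_i^2\phi_i(t),\qquad\phi_i=\frac{(1+v_i)(v_i-e)}t.$$
These functions are holomorphic in $|t|<1$, because $v_i$ and $e$ vanish at $0$. With $\xi_i=z_i^2-1$,
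$$\Psi:=\Phi-A/t=\sum_i\xi_i\phi_i-me/t.$$
On the circle $|t|=1/2$, the $v_i$ are bounded and $\|\mathbf v\|^2\le4R$ by (7). Also $ne=\Delta/\mu-c$, so $|e|\le Cc/n$ by (5). Hence $\max_i|\phi_i|\le C$ and $\sum_i|\phi_i|^2\le CR$ on the circle.

Let $Z$ be the average of $|\sum_i\xi_i\phi_i|$ over the circle. Jensen's inequality and (12), applied to real and imaginary parts, give $\mathbb E\exp(hZ)\le4\exp(Ch^2R)$ for $0\le h\le1/C$. Taking $h=\sqrt{r/R}$ shows that $Z\le C\sqrt{rR}$ except with probability $4e^{-r}$. On this event Cauchy's integral formula gives
$$|\Psi|+|\Psi'|\le C(Z+c)\le CR\omega\qquad\text{on }[-1/3,1/3].$$
On the same interval, (7) gives
$$(A/t)'=\sum_lp_l\frac{1+t\nu_l}{(1-t\nu_l)^3},$$
which is at least $R$ and equals $4R(1+O(|t|))$. For small $\alpha$ we conclude that $\Phi'\ge R/2$ there. Since $|\Phi(0)|\le CR\omega$, the function $\Phi$ has exactly one zero $\hat t$ in $[-1/3,1/3]$, and $|\hat t|\le C\omega$. By (4),
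$$\frac{d^2f}{dt^2}(\hat t)=-\frac{n\mu^2\Phi'(\hat t)}{2\sum_iz_i^2w_i}<0.$$
This proves unimodality on $\{\kappa\le2\}$.

By (13), $\sum_iz_i^2=n(1+O(\omega))$ except with probability $2e^{-r}$. All weights at $\hat t$ are $1+O(\omega)$, so the last display equals $-2R(1+O(\omega))$. Differentiating $\log(1+\eta\lambda_i)$ shows that $\lambda_i/(1+\eta\lambda_i)$ equals $-x_iw_i\,dt/d\eta$ plus a term free of $i$. Therefore
$$\frac{mV(\eta)}{\eta^2}=\Big(\frac{dt}{d\eta}\Big)^2\sum_i(x_iw_i-\overline{xw})^2=\Big(\frac{dt}{d\eta}\Big)^2\frac{\mu^2A}{t^2}=\Big(\frac{dt}{d\eta}\Big)^24R\,(1+O(|t|)).$$
The chain rule now gives the curvature formula. Replacing the $x_i$ by the $\tilde x_j$ changes the sum of squared deviations by $O(c)$, by (5) applied to $x/(1-tx)$ and its square. This proves the last assertion.

Finally, $t(0)\le-\eta_0L/2$ and $t(\infty)\ge\eta_0L/2$, where $\eta_0L=\sqrt{N/R}$. If $r+c\le\alpha N$, then $|\hat t|\le C\omega<\frac12\sqrt{N/R}$. So $\hat t$ corresponds to some $\hat\eta\in(0,\infty)$. □

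### 5.5 Proof of Theorem 5

*Proof.* By enlarging $C$ we may assume $R$ is large. Put $\epsilon=R^{-1/13}+\Gamma/R$ and $k=\lceil R^{1/6}\rceil$. Then $\epsilon$ is as small as we wish. Evaluating at $\eta_0$ shows that $c\le\Gamma$.

Apply Proposition 4 with $r=k$, and Lemma 3 for both signs of $t$. Since $\epsilon^2k\ge R^{1/78}$, their exceptional events have total probability at most $C\epsilon/\sqrt R$. We work outside these events. It remains to bound the probability that $F\le0$ at some far $\eta$. Consider first $t\ge1/3$.

*A lower bound for $F$.* At least $m/4$ of the weights in $B$ are at least $w_{\rm med}$, so $\Delta/\mu\le4\Gamma$. By (9),
$$e\le e^*:=\frac{T+4\Gamma}m\le33\epsilon v_1,$$
where we used $T\le kv_1$ and $v_1\ge Y\ge R/(8m)$.

Put $Q=\sum_{i=2}^kz_i^2v_i(1+v_i)$ and $W=A+Q\ge R/8$. Since $Q\ge kY(1+Y)/2$, (10) gives
$$\sum_{i\ge2}z_i^2v_i(1+v_i)\ge(1-4\epsilon)W.$$
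Both $kY$ and, by Cauchy–Schwarz, $\sum_{i=2}^kz_i^2v_i$ are at most $\sqrt{2kQ}$. So (11) and $m\ge4R$ give
$$\frac1m\sum_{i\ge2}z_i^2(1+v_i)\le1+2\epsilon+\frac{3\sqrt{kW}}m\le\gamma\sqrt W,\qquad \gamma:=\frac1{\sqrt A}+\frac{7\epsilon}{\sqrt R}\le\frac3{\sqrt R}.$$
Substitute these bounds in (6), with $e$ replaced by $e^*$. Since $4\Gamma\gamma\sqrt W\le C\epsilon W$, we obtain
$$\frac F{\mu^2}\ge(1-C\epsilon)\big(z_1^2v_1^2+W\big)-\gamma T\sqrt W.\tag{16}$$

*Consequences of $F\le0$.* By (16) and the inequality $z_1^2v_1^2+W\ge2|z_1|v_1\sqrt W$,
$$\sqrt W\le2\gamma T,\qquad|z_1|\le(1+C\epsilon)\frac{\gamma T}{2v_1}.\tag{17}$$
The first inequality gives $T\ge R/C$, and so $v_1\ge R/(Ck)$. Since $1+v_1\le\kappa\le2/(1-t)$, it follows that $1-t\le Ck/R$. By (9),
$$\gamma\le\frac{1-\beta_0+C\epsilon}{2\sqrt R}.$$
There are two cases.

If $T\le(1+\epsilon)v_1$, then (17) gives $|z_1|\le(1-\beta_0+C\epsilon)/(4\sqrt R)$. This event does not depend on $t$. Since the normal density is at most $1/\sqrt{2\pi}$, its probability is at most
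$$\frac{1-\beta_0+C\epsilon}{2\sqrt{2\pi R}}.\tag{18}$$

If $T>(1+\epsilon)v_1$, then $kv_2\ge T-v_1\ge\epsilon T/2$. Since $|z_2|v_2\le\sqrt W\le2\gamma T$, we get $|z_2|\le12k/(\epsilon\sqrt R)$. Also (17) and $T\le kv_1$ give $|z_1|\le3k/\sqrt R$. Again this event does not depend on $t$. By independence its probability is at most
$$\frac{Ck^2}{\epsilon R}\le CR^{-23/39}\le\frac{C\epsilon}{\sqrt R}.$$

Thus (18), with a larger $C$, bounds the contribution of $t\ge1/3$. For $t\le-1/3$ the same argument applies to the numbers $-x_i$, which replaces $\beta_0$ by $-\beta_0$. When the two bounds are added, $\beta_0$ cancels and the total is $(1+C\epsilon)/\sqrt{2\pi R}$. □

### 5.6 Proof of Theorem 6 and Corollary 7

*Proof of (a).* We may assume $k\ge2$. Proposition 4 with $r=k$ handles $\{\kappa\le2\}$. Apply Lemma 3 with $\epsilon=\delta/6$ for both signs of $t$, and consider a point of $I$ with $t\ge1/3$.

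The expression for $F$ in (6) decreases in $e$. We may therefore replace $e$ by $(1-\delta)A/(m-k)$, which is at most $(1-\delta)Y$. The terms with $i\le k$ then contribute at least $\delta kY(1+Y)/2$. By (10) and (11), the terms in $B$ contribute at least
$$(1-4\epsilon)A-(1+\epsilon)(1-\delta)A-2\epsilon kY(1+Y)\ge(\delta-5\epsilon)A-2\epsilon kY(1+Y).$$
The sum is positive. The same holds for $t\le-1/3$, so $I$ contains no far stationary point. □

*Proof of (b).* We have $T\le k\kappa$ and $\Delta/\mu\le c\kappa$. By (6) and (9), at every far point,
$$\rho_k\le\frac{8(k+c)\kappa}R.\tag{19}$$
By symmetry assume that the given point has $t>0$. At $t=1/3$, (19) gives $\rho_k\le1/2$. By continuity, $I$ contains a point $t_1>1/3$ with $\rho_k=1+\delta$. Split the sum in (6) as $F_{\rm top}+F_B$, according to whether $i\le k$ or $i\in B$.

At $t=1/3$ we have $|v_i|\le1$ and $e\le e':=A/(2(m-k))\le Y/2$. Hence $F_{\rm top}\ge0$, and $F_B\ge\sum_Bz_i^2(1+v_i)(v_i-e')$. The last sum has mean $A/2$ and variance at most $10A$. By Chebyshev's inequality, $F_B(1/3)>0$ except with probability $40/A$. This is at most $1/120$ for small $\alpha$.

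At $t_1$, the mean of $F_B$ is $-\delta A$. Any nonzero linear combination $Z$ of the $z_i^2-1$ satisfies $\mathbb EZ^4\le15(\mathbb EZ^2)^2$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2/15)^{1/2}$. Since $\mathbb E|Z|=2\mathbb EZ_-\le2\{\mathbb EZ^2\Pr(Z\le0)\}^{1/2}$, we get $\Pr(Z\le0)\ge1/60$. This also holds if $Z=0$. Thus, with probability at least $1/120$,
$$F_B(1/3)>0\qquad\text{and}\qquad F_B(t_1)\le-\delta A\le-\delta.$$

At $t_1$ we also have $0\le e\le2Y$ and $1+Y\le n$. Since $\Delta\ge0$, it follows that $\sum_{i\le k}(1+v_i)\le n(1+e)\le2n^2$. Therefore $F_{\rm top}(t_1)<\delta$ whenever $|z_i|<\sqrt\delta/(2n^2)$ for all $i\le k$. This event is independent of $F_B$ and has probability at least $(\sqrt\delta/(4n^2))^k$.

On the intersection of the two events, $df/dt$ is negative at $1/3$ and positive at $t_1$. At its first zero after $1/3$, the second derivative is nonnegative. □

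*Proof of Corollary 7.* Let $\alpha_0\le1/16$ be a constant for which Theorem 6 holds. Assume $cK\le\alpha_0R/2$ and take $k=\lfloor\alpha_0R/(2K)\rfloor$. If $k=0$ the claim is vacuous. Otherwise $1+c+k\le\alpha_0R$, and (19) gives $\rho_k\le1/2$ at the far points with $\kappa\le K$. Now apply Theorem 6(a).

For $\eta,\eta_0>0$, each original weight $u_j$ lies between $1$ and $\eta_0/\eta$, so $\kappa\le K$ on $[\eta_0/K,K\eta_0]$. Also, $\kappa$ is the ratio of two values of the function $\eta\mapsto(1+\eta d_n)/(1+\eta d_1)$. This function takes values in $[1,d_n/d_1]$, so $\kappa\le d_n/d_1$. □

### 5.7 Proof of Proposition 8 and Corollary 9

*Proof of Proposition 8.* Here implied constants may depend on the fixed parameters and on $\liminf\sigma$. Call $\lambda_i$ regular unless it is one of the $p$ zeros in case (a). In both cases the regular $\lambda_i$ are the eigenvalues of a compression, of codimension at most $c$, of $\mathrm{diag}(d_{p+1},\dots,d_n)$. By interlacing they lie in $[1/\Lambda,\Lambda]$, and the numbers $q_i=\eta_0+1/\lambda_i$ have mean $\theta+O(1/n)$ and variance $\sigma^2+O(1/n)$. Since $a(\lambda_i)=1/q_i$ and $L\le\Lambda$, the effective rank is of order $n$.

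Fix a large $M>\eta_0$. On $[0,M]$, $\kappa$ is bounded uniformly in $n$. By Corollary 7 and (13), the following hold except with probability exponentially small in $n$:

- $f$ is unimodal on $[0,M]$;
- $n^{-1}\sum z_i^2q_i$ and $n^{-1}\sum z_i^2q_i^2$, summed over regular $i$, are within $1/M$ of $\theta$ and $\theta^2+\sigma^2$.

For $\eta\ge M$, multiply the weights of Section 2.1 by $\eta$ and compute $F$ with these weights. This does not change its sign. The regular weights become $q_i(1+O(1/M))$, and $u_1=\dots=u_p=\eta(1+\eta_0d_1)/(1+\eta d_1)$. For ML, $\bar u=\theta+pu_1/n+O(1/M)$. For REML in case (a), the same holds with $m$ in place of $n$. Hence, for large $n$ and uniformly in $\eta\ge M$,
$$F=\big(1+O(\tfrac1M)\big)\,n\sigma^2-\big(1+O(\tfrac1M)\big)\,p\theta u_1+\big(1+O(\tfrac1M)\big)\,\zeta\eta^2.\tag{20}$$
Here $\zeta=\sum_{i\le p}z_i^2\sim\chi_p^2$ in case (a), and $\zeta=0$ in case (b). In particular $F>0$ at $\eta=M$ for large $n$. Thus $f$ is unimodal if $F$ stays positive on $[M,\infty)$, and is not unimodal if $F$ takes a negative value there.

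In case (a), $u_1=\eta$. Put $\zeta_0=p^2\theta^2/(4n\sigma^2)$, and let $C'$ be a large constant independent of $M$ and $n$. If $\zeta>(1+C'/M)\zeta_0$, then (20) is bounded below by a positive quadratic in $\eta$. If $\zeta<(1-C'/M)\zeta_0$, then (20) is negative at $\eta=2n\sigma^2/(p\theta)$. As $x\to0$, $\Pr(\chi_p^2\le x)$ is asymptotic to a constant times $x^{p/2}$, so the exponentially small terms are negligible. Letting $n\to\infty$ and then $M\to\infty$ proves (a).

In case (b), $u_1$ increases to $\eta_0+n/g$ as $\eta\to\infty$. Take $M$ large and fixed. By (20), $F$ stays positive if $\liminf g\sigma^2/\theta>1$, and is negative for large $\eta$ if $\limsup g\sigma^2/\theta<1$. □

*Proof of Corollary 9.* In the pedigree of Section 2.3, the null vector is the contrast between the twins, which is orthogonal to the intercept. The eigenvalues $1/2$ and $(s+1)/2$ have limiting proportions $1-1/s$ and $1/s$. Therefore
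$$\theta\to\eta_0+\frac{2s}{s+1},\qquad\sigma\to\frac{2\sqrt{s-1}}{s+1},\qquad\sqrt{\frac Nn}\to\frac{2\eta_0\sqrt{s-1}}{(2+\eta_0)(2+(s+1)\eta_0)}.$$
By Proposition 8(a) with $p=1$, the failure probability is asymptotic to $\theta/(\sigma\sqrt{2\pi n})$, which is (3). For $\eta_0>0$ it follows that
$$\sqrt{2\pi N}\,\Pr(f_{re}\text{ is not unimodal})\to\frac{\eta_0\big((s+1)\eta_0+2s\big)}{(2+\eta_0)\big(2+(s+1)\eta_0\big)}.$$
For fixed $s$, choose the smallest number of sibships for which $N\ge r$. Then $N/r\to1$ as $r\to\infty$. The limit above tends to $1$ as $s\to\infty$, so the lower limit in the corollary is at least $1$. Since $R\ge N$, the same designs give the lower bound for $R$. Theorem 5 gives the upper bound in both versions. □
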